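# Quasi-Hyperbolic Momentum Can Undo Feature Distortion: Dimension-Free Fine-tuning of Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that momentum hyperparameters can decide whether a pretrained representation is transferred at all. We study Quasi-Hyperbolic Momentum (QHM), with learning rate $\alpha$, momentum $\beta$ and discount factor $\nu$, on overparameterized regression with the square loss.

First, we fix $\nu<1$ and let $\alpha\to0$ and $(1-\beta)/\alpha\to0$. For any batch size and any smooth model satisfying a regularity assumption, QHM follows gradient flow to zero loss. It then slides along the zero-loss manifold according to an explicit differential equation. This second phase needs no gradient noise.

Second, we solve this equation asymptotically for a two-layer linear network with $m$ orthonormal pretrained features, a zero-initialized head, and $n$ isotropic Gaussian examples in dimension $d$. Suppose the features explain at least half of the label variance. An explicit choice with $1-\nu$ of order $\sqrt{n/d}$ then gives excess risk $O(m/n)+o(1)$ as $n/d\to0$, with probability at least $0.95$. Conversely, for full-batch training with any constant hyperparameters, every linearly stable zero-loss limit has constant excess risk unless $n=\Omega_m((1-\nu\beta)^6d)$. Momentum alone therefore reduces the sample size from order $d$ to order $m$.

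Third, for small label shifts in any smooth model with a full-rank Jacobian, the limiting solution at $\nu=1/2$ is, to leading order, the mirror image of the interpolant nearest to the pretrained weights, reflected through the gradient flow solution.

**CCS CONCEPTS:** • Theory of computation → Sample complexity and generalization bounds; • Mathematics of computing → Nonconvex optimization.

**KEYWORDS:** Fine-tuning; Momentum; Implicit Bias; Feature Distortion; Sample Complexity

## 1 INTRODUCTION

In fine-tuning, a pretrained backbone receives a new linear head, and all weights are trained with a momentum method. The best momentum setting is known empirically to depend on how the target task relates to the source [12]. Sun, Huai, Jha and Zhang [21] took up the theory of this question for Quasi-Hyperbolic Momentum (QHM) [15], a family that contains SGD, stochastic heavy ball (SHB) and Nesterov's method (NAG). They derived a PAC-Bayesian bound from the stationary distribution near a quadratic minimum. From it they recommended $\beta$ close to $1$, $\nu=1/2$, and a penalty on the distance to the pretrained weights.

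Their analysis fixes the minimum in advance, so the hyperparameters affect only the fluctuations around it. An overparameterized network has a manifold of minima, and transfer depends on which one is selected. Kumar et al. [9] proved that gradient flow selects badly in two-layer linear networks: the backbone starts to fit the labels before the head has been learned, which distorts even perfect features. Adding heavy ball momentum with a short memory does not change the small learning rate limit [23]. This leaves open whether momentum can make the difference between transfer and its failure.

We prove that it can. Our contributions, all for the square loss, are as follows.

- **The solution that QHM selects.** Fix $\nu<1$ and let $\alpha\to0$, $(1-\beta)/\alpha\to0$. Under a regularity assumption, we identify the limit $\theta_\nu$ of QHM for any smooth model and batch size (Theorem 1). For small label shifts it has a closed form (Theorem 2).
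- **Dimension-free transfer.** Consider a backbone that is linear in its trainable weights, with nearly orthogonal inputs and a zero-initialized head. We compute the head of $\theta_\nu$ asymptotically, for every $\nu<1$, when the features correlate with the labels (Theorem 3). For two-layer linear networks with $m$ informative features and high-dimensional Gaussian inputs, an explicit $\nu$ learns from $O(m)$ examples (Corollary 4.1).
- **A lower bound for all constant hyperparameters.** In the same Gaussian model, linearly stable zero-loss limits of full-batch QHM need $\Omega_m((1-\nu\beta)^6d)$ examples (Theorem 4 and Corollary 4.1). This gives order $d$ for gradient descent at every learning rate, and for $\nu=1/2$ at every $(\alpha,\beta)$.

Section 2 sets up the problem. Section 3 describes the limit of QHM, and Section 4 studies its generalization. Section 5 draws consequences for tuning. Section 6 discusses related work. Proofs are in the Appendix (Section 8).

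## 2 BACKGROUND

### 2.1 Fine-tuning an Overparameterized Model

Let $f_1(\theta),\dots,f_n(\theta)$ be the predictions of a smooth model on the target sample, and let

$$\hat{\mathcal R}(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_i(\theta)-y_i\big)^2 .$$

Training starts at $\theta_{\rm pre}$, which consists of the pretrained backbone and the initial head. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

Let $J(\theta)$ be the Jacobian of $f=(f_1,\dots,f_n)$. Where it has rank $n$, let $P(\theta)$ be the orthogonal projector onto its kernel. The set

$$M=\{\theta:\hat{\mathcal R}(\theta)=0,\ \operatorname{rank}J(\theta)=n\}$$

is a smooth manifold, and $P$ projects onto its tangent spaces.

We use two reference solutions. The point $\theta_{\rm GF}$ is the limit of gradient flow from $\theta_{\rm pre}$. The point $\theta_{\rm SP}$ is a zero-loss point nearest to $\theta_{\rm pre}$, which is what a vanishing $L^2$-SP penalty $|\theta-\theta_{\rm pre}|^2$ selects [13].

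### 2.2 QHM and Its Anchor Form

Let $\hat g_k$ be the gradient at $\theta_k$ on an independently drawn uniform mini-batch, possibly the full batch. For $\alpha>0$, $\beta\in[0,1)$ and $\nu\in[0,1]$, QHM is

$$\bar g_k=(1-\beta)\hat g_k+\beta\bar g_{k-1},\qquad \theta_{k+1}=\theta_k-\alpha\big[(1-\nu)\hat g_k+\nu\bar g_k\big],\tag{1}$$

with $\bar g_{-1}=0$ and $\theta_0=\theta_{\rm pre}$. The choices $\nu=0$, $1$ and $\beta$ give SGD, SHB and NAG. Put

$$h=\alpha(1-\nu\beta),\qquad \gamma=\frac{1-\beta}{1-\nu\beta}\in(0,1],\qquad \xi_k=-\frac{h\,\bar g_{k-1}}{1-\beta},\qquad a_k=\theta_k-\xi_k .$$

Substitution in (1) gives $\xi_{k+1}=\beta\xi_k-h\hat g_k$ and

$$\theta_{k+1}=\theta_k-h\hat g_k+\gamma\nu\beta\,(\theta_k-a_k),\qquad a_{k+1}=a_k+\gamma(\theta_k-a_k),\qquad a_0=\theta_{\rm pre}.\tag{2}$$

This is a variant of the known iterate-averaging forms of momentum [4]. It says that QHM is SGD with a *negative* distance penalty. The anchor $a_k$ of that penalty starts at the pretrained weights and follows the iterates at rate $\gamma$.

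## 3 CONVERGENCE OF MOMENTUM SCHEMES WITH LONG MEMORY

When $\gamma\ll h$, the gradient term in (2) reaches zero loss before the anchor moves. Afterwards it holds the iterate near $M$ while the anchor repels it. This leads to the **slow system**

$$\theta'=\nu P(\theta)(\theta-a),\qquad a'=\theta-a,\qquad \theta(0)=\theta_{\rm GF},\quad a(0)=\theta_{\rm pre}.\tag{3}$$

Primes denote derivatives in the slow time $s$. The difference $\xi=\theta-a$ satisfies $\xi'=-(I-\nu P)\xi$. For $\nu<1$ we get $|\xi(s)|\le e^{-(1-\nu)s}|\xi(0)|$, so the path of $\theta$ has length at most $\frac{\nu}{1-\nu}|\xi(0)|$.

**Assumption 1 (Regular Path).** *Gradient flow from $\theta_{\rm pre}$ converges to a point $\theta_{\rm GF}\in M$, and the solution $\theta(s)$ of (3) stays in a compact subset of $M$.*

By the length bound, the second requirement is automatic when $M$ is closed. Under Assumption 1, the limit $\theta_\nu=\lim_{s\to\infty}\theta(s)$ exists and lies in $M$.

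**Theorem 1.** *Fix the sample and $\nu\in[0,1)$, and suppose Assumption 1 holds. Let $\alpha\to0$ and $(1-\beta)/\alpha\to0$, with arbitrary batch sizes. With probability tending to one, the iterates of QHM converge to a point $\theta_\infty\in M$. Moreover, $\theta_\infty\to\theta_\nu$ in probability.*

**Remark 3.1 (Connection to Quadratic Analyses).** If $\theta_{\rm GF}-\theta_{\rm pre}$ is normal to $M$, then $\theta_\nu=\theta_{\rm GF}$ for all $\nu$. This is always the case for a model that is linear in its parameters, so a quadratic loss cannot exhibit the second phase. SHB and NAG have $\gamma\ge1/2$ and lie outside the regime of Theorem 1.

When the pretrained model nearly fits the target labels, $\theta_\nu$ has a simple form.

**Theorem 2.** *Fix a smooth model, a point $\theta_{\rm pre}$ with $\operatorname{rank}J(\theta_{\rm pre})=n$, and $\nu\in[0,1)$. If $\delta=|y-f(\theta_{\rm pre})|$ is small enough, then Assumption 1 holds and*

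$$\theta_\nu=\theta_{\rm GF}+\frac{\nu}{1-\nu}\,(\theta_{\rm GF}-\theta_{\rm SP})+O\big(\delta\,|\theta_{\rm GF}-\theta_{\rm SP}|\big).$$

## 4 GENERALIZATION OF FINE-TUNING WITH AND WITHOUT MOMENTUM

We now consider label shifts of order one. The model is

$$f_\theta(x)=v^\top\big(\phi(x)+W\psi(x)\big),\qquad \theta=(W,v),\qquad\theta_{\rm pre}=(0,0).\tag{4}$$

Here $\phi(x)\in\mathbb R^m$ is an arbitrary pretrained representation, and $\psi(x)\in\mathbb R^d$ is the input to the trainable backbone layer. The matrix $W$ is the change in that layer, and $v$ is the head. Taking $\phi(x)=B_0x$ and $\psi(x)=x$ gives the two-layer linear network of [9].

Let $\Phi\in\mathbb R^{n\times m}$ and $\Psi\in\mathbb R^{n\times d}$ have rows $\phi(x_i)$ and $\psi(x_i)$. Put

$$\sigma_y=|y|/\sqrt n,\qquad \hat v=\Phi^\top y/n .$$

For whitened features, $\hat v$ is an unbiased estimate of the best head on the frozen representation.

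**Definition 1 (Regular Sample).** *A sample is $\Lambda$-regular if*

$$\|\Psi\Psi^\top/d-I\|\le\Lambda\sqrt{n/d},\qquad |\Phi|\le\Lambda\sqrt n,\qquad \Lambda^{-1}\le\sigma_y\le\Lambda .$$

Our main theorem determines the head that QHM selects.

**Theorem 3.** *For every $\Lambda\ge1$ there are $c>0$ and a function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that the following holds in model (4). Suppose the sample is $\Lambda$-regular, $|\hat v|\ge1/\Lambda$ and $n/d\le c$. Then for every $\nu\in[0,1)$, Assumption 1 holds and the head of $\theta_\nu$ satisfies*

$$|v_\nu-\lambda_\nu\hat v|\le\omega(n/d)\,(1+\lambda_\nu),\qquad\text{where}\quad \lambda_\nu=\frac{e}{(1-\nu)\,\sigma_y}\sqrt{\frac n{2d}}$$

*and $e=2.718\ldots$ is Euler's number.*

Gradient flow interpolates mainly through $W$, and leaves a head of norm only about $(n/d)^{1/4}$. The displacement from $\theta_{\rm pre}$ is almost normal to $M$, but its small tangential part points in the direction that grows the head along $\hat v$. The slow system amplifies this part by a factor of about $e/(1-\nu)$, and carries the solution along an approximate geodesic of $M$.

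The next theorem shows that a large value of $1/(1-\nu\beta)$ is necessary. It involves no limit in the hyperparameters. A zero-loss point is **linearly stable** if the linearization of full-batch QHM there has no eigenvalue outside the closed unit disc.

**Theorem 4.** *For every $\Lambda\ge1$ there are $c,C>0$ such that the following holds in model (4), on every $\Lambda$-regular sample with $n/d\le c$. Run full-batch QHM with any constant $\alpha>0$, $\beta\in[0,1)$, $\nu\in[0,1]$. If it converges to a linearly stable zero-loss point, then*

$$|v_\infty|^2\le\frac{C}{(1-\nu\beta)^3}\sqrt{\frac nd}.$$

*If $\alpha\le c(1-\nu\beta)^2\sqrt{n/d}$, the same bound holds at every iterate, with no convergence or stability assumption.*

To compare test errors, define the excess risk over the best head on the frozen representation:

$$\mathcal E(\theta)=\mathbb E\big(f_\theta(x)-y\big)^2-\min_{v}\mathbb E\big(v^\top\phi(x)-y\big)^2 .$$

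**Corollary 4.1.** *Let $x\sim\mathcal N(0,I_d)$, $\psi(x)=x$ and $\phi(x)=B_0x$, where $B_0$ has $m$ orthonormal rows. Let $y$ be $\langle w^*,x\rangle$ plus independent centered Gaussian noise, possibly zero. Assume $\mathbb Ey^2=1$ and $|B_0w^*|^2\ge1/2$. There are $c_m>0$ and a function $\omega_m$ tending to $0$ at $0$, both depending only on $m$, such that for $n\le c_md$ the following hold with probability at least $0.95$.*

1. *If $n\ge400(m+1)$ and*
$$\nu=1-\frac e{\sigma_y}\sqrt{\frac n{2d}},\tag{5}$$
*then $\mathcal E(\theta_\nu)\le100(m+1)/n+\omega_m(n/d)$.*
2. *For all $(\alpha,\beta,\nu)$ with $n\le c_m(1-\n\beta)^6d$ read with $\nu$ in place of $\n$, that is $n\le c_m(1-\nu\beta)^6d$, every linearly stable zero-loss limit of full-batch QHM has $\mathcal E\ge1/4$.*

**Remark 4.1 (Sample Complexity).** Fix a target excess risk $\eta<1/4$. By Theorem 1 and part 1, QHM reaches it from $O(m/\eta)$ examples in every sufficiently large dimension, once $\alpha$ and $(1-\beta)/\alpha$ are small enough. The rule (5) uses only $n$, $d$ and the scale of the labels. By part 2, gradient descent needs $\Omega_m(d)$ examples, even when the pretrained features are perfect.

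## 5 GUIDELINES FOR TUNING THE DISCOUNT FACTOR

### 5.1 Long memory and a distance penalty act in opposite directions

By Theorem 2, $\theta_{1/2}$ is to leading order the reflection of $\theta_{\rm SP}$ through $\theta_{\rm GF}$. So for small shifts, the momentum setting recommended in [21] and a weak, uniformly weighted distance penalty have opposite first-order effects on every smooth test loss.

### 5.2 For small shifts, $\nu=1/2$ can hold the backbone in place

The value $1/2$ was obtained in [21] from an expansion of the stationary covariance. It also has a noise-free meaning, which applies to nonlinear backbones.

**Corollary 5.1.** *Let the training predictions be $\Phi(W)v$, where $\Phi(W)$ is smooth in the backbone weights $W$. Let $\theta_{\rm pre}=(W_0,0)$, and let $\Phi(W_0)$ have rank $n$. Suppose the labels are $\delta y$, where $y$ is an eigenvector of $\Phi(W_0)\Phi(W_0)^\top$. For fixed $\nu\in[0,1)$, as $\delta\to0$, we have $W_{\rm GF}-W_0=O(\delta^2)$ and*

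$$W_\nu-W_0=\frac{1-2\nu}{1-\nu}\,(W_{\rm GF}-W_0)+O(\delta^3).$$

With a single perfect feature, the cancellation can be made exact for every shift.

**Corollary 5.2.** *In model (4), let $m=1$, $\operatorname{rank}\Psi=n$ and $y=\Phi v^*\ne0$. Then $\theta_{\rm GF}\neq(0,v^*)$, but $\theta_{\nu^*}=(0,v^*)$ for some $\nu^*\in(0,1)$. With $\Phi$ and $\Psi$ fixed, every such $\nu^*$ tends to $1/2$ as $v^*\to0$.*

### 5.3 When the backbone can memorize, move $\nu$ toward 1

In Corollary 4.1, every fixed $\nu<1$ fails as $d/n\to\infty$, for all $\alpha$ and $\beta$. In the long-memory limit, Theorem 3 identifies the correct scale. The head vanishes when $1-\nu\gg\sqrt{n/d}$, and it diverges when $1-\nu\ll\sqrt{n/d}$.

### 5.4 Scope of these guidelines

Theorem 1 is asymptotic, and we give no rate for how small $\alpha$ and $(1-\beta)/\alpha$ must be. We do not claim that the exponent $6$ in the lower bound is sharp, and we leave open whether SHB or NAG can succeed with $\beta$ very close to $1$. Theorem 4 concerns constant hyperparameters shared by both layers. It does not cover schedules, layerwise learning rates, or training the head first as proposed in [9]. We report no experiments.

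## 6 RELATED WORK

### 6.1 Implicit bias of momentum methods

Gitman et al. [6] analyzed the convergence and stationary distribution of QHM, and [21] builds on their work. Lei et al. [11] proved stability bounds for momentum on smooth convex losses.

Wang et al. [23] showed that heavy ball and SGD have the same small learning rate limits when $1-\beta$ is of order $\alpha^p$ with $p<1$. Our regime, $1-\beta\ll\alpha$, is on the other side of that boundary. Very long gradient memories are also used in AdEMAMix [16].

Noise-driven motion along a manifold of minimizers is studied in [2, 3, 8, 14]. We borrow from that work the idea of tracking the projection of the iterate onto the manifold. The motion in (3) is driven by stored gradients instead of noise.

Noise-free effects of momentum are known in other settings. Jelassi and Li [7] proved a generalization benefit on a classification problem with small-margin examples. Papazov et al. [17] characterized the bias of heavy ball in diagonal linear networks through the change it causes in balancedness. Phunyaphibarn et al. [18] studied large catapults. To our knowledge, system (3) and a separation in the sample complexity of fine-tuning due to momentum alone are new.

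### 6.2 Theory of fine-tuning

The closest work is Kumar et al. [9]. Their lower bound for gradient flow rests on the conservation of balancedness [5]. Theorem 4 extends this obstruction, in our setting, to discrete QHM. Its proof tracks how the conservation law is broken, an approach used for heavy ball in [10, 17]. Theorem 3 and Corollary 5.2 show that the obstruction can be overcome without treating the layers differently. The logistic growth in our analysis of the first phase goes back to Saxe et al. [20].

Recent work examines how fine-tuning depends on the initialization of pretraining [1] and on the learning rate [19].

## 7 CONCLUSIONS

When its memory outlasts the time needed to fit the data, QHM selects a zero-loss solution that in general depends on $\nu$, even at vanishing learning rate. For small shifts, $\nu$ extrapolates away from the nearest interpolant. For two-layer linear networks on high-dimensional Gaussian inputs, an explicit $\nu$ lets fine-tuning learn from a number of examples independent of the dimension, while full-batch training with $\nu\beta$ bounded away from $1$ cannot do so at any stable zero-loss limit. Explicit rates for $\alpha$ and $\beta$, and large shifts in nonlinear backbones, remain open.

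## REFERENCES

[1] N. Anguita, F. Locatello, A. M. Saxe, M. Mondelli, F. Mancini, S. Lippl, and C. Domine. 2026. A Theory of How Pretraining Shapes Inductive Bias in Fine-Tuning. arXiv:2602.20062.

[2] A. Cowsik, T. Can, and P. Glorioso. 2022. Flatter, Faster: Scaling Momentum for Optimal Speedup of SGD. arXiv:2210.16400.

[3] A. Damian, T. Ma, and J. D. Lee. 2021. Label Noise SGD Provably Prefers Flat Global Minimizers. In *NeurIPS*.

[4] A. Defazio. 2020. Momentum via Primal Averaging. arXiv:2010.00406.

[5] S. S. Du, W. Hu, and J. D. Lee. 2018. Algorithmic Regularization in Learning Deep Homogeneous Models: Layers Are Automatically Balanced. In *NeurIPS*.

[6] I. Gitman, H. Lang, P. Zhang, and L. Xiao. 2019. Understanding the Role of Momentum in Stochastic Gradient Methods. In *NeurIPS*.

[7] S. Jelassi and Y. Li. 2022. Towards Understanding How Momentum Improves Generalization in Deep Learning. In *ICML*.

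[8] G. S. Katzenberger. 1991. Solutions of a Stochastic Differential Equation Forced onto a Manifold by a Large Drift. *Annals of Probability* 19.

[9] A. Kumar, A. Raghunathan, R. Jones, T. Ma, and P. Liang. 2022. Fine-Tuning Can Distort Pretrained Features and Underperform Out-of-Distribution. In *ICLR*.

[10] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka. 2021. Neural Mechanics: Symmetry and Broken Conservation Laws in Deep Learning Dynamics. In *ICLR*.

[11] Y. Lei, Z. Wang, and X. Yuan. 2026. Stochastic Gradient Descent with Momentum Is Algorithmically Stable. arXiv:2605.28517.

[12] H. Li, P. Chaudhari, H. Yang, M. Lam, A. Ravichandran, R. Bhotika, and S. Soatto. 2020. Rethinking the Hyperparameters for Fine-tuning. In *ICLR*.

[13] X. Li, Y. Grandvalet, and F. Davoine. 2018. Explicit Inductive Bias for Transfer Learning with Convolutional Networks. In *ICML*.

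[14] Z. Li, T. Wang, and S. Arora. 2022. What Happens after SGD Reaches Zero Loss? A Mathematical Framework. In *ICLR*.

[15] J. Ma and D. Yarats. 2019. Quasi-Hyperbolic Momentum and Adam for Deep Learning. In *ICLR*.

[16] M. Pagliardini, P. Ablin, and D. Grangier. 2024. The AdEMAMix Optimizer: Better, Faster, Older. arXiv:2409.03137.

[17] H. Papazov, S. Pesme, and N. Flammarion. 2024. Leveraging Continuous Time to Understand Momentum When Training Diagonal Linear Networks. arXiv:2403.05293.

[18] P. Phunyaphibarn, J. Lee, B. Wang, H. Zhang, and C. Yun. 2023. Gradient Descent with Polyak's Momentum Finds Flatter Minima via Large Catapults. arXiv:2311.15051.

[19] M. Rofin, A. Varre, and N. Flammarion. 2026. (How) Learning Rates Regulate Catastrophic Overtraining. arXiv:2604.13627.

[20] A. M. Saxe, J. L. McClelland, and S. Ganguli. 2014. Exact Solutions to the Nonlinear Dynamics of Learning in Deep Linear Neural Networks. In *ICLR*.

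[21] J. Sun, M. Huai, K. Jha, and A. Zhang. 2022. Demystify Hyperparameters for Stochastic Optimization with Transferable Representations. In *KDD*.

[22] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[23] R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. 2024. The Marginal Value of Momentum for Small Learning Rate SGD. In *ICLR*.

## 8 APPENDIX

The letters $c,C$ denote positive constants that may change from line to line.

### 8.1 Proof of Theorem 1

The hypotheses say that $h\to0$ and $\gamma/h\to0$. Constants may depend on the model, the sample and $\nu$. They do not depend on $\alpha$, $\beta$, the batch size, or the number $\delta$ below.

**Step 1: the first phase.** Fix a small $\delta>0$. Choose $t_1$ so that gradient flow at time $t_1$ is within $\delta/2$ of $\theta_{\rm GF}$.

Consider the first $\lfloor t_1/h\rfloor$ steps of (2), stopped if the iterate moves a distance $1$ from the flow. The terms containing $\gamma$ contribute $O(\gamma t_1/h)$ in total. The accumulated mini-batch noise is a martingale of variance $O(ht_1)$. By Doob's and Gronwall's inequalities, with probability tending to one these steps end with $|\theta_k-\theta_{\rm GF}|\le\delta$ and $|a_k-\theta_{\rm pre}|\le\delta$. Condition on such a state and restart the index at $0$.

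**Step 2: error bounds near the manifold.** Let $\Gamma\subset M$ be the closure of the path of (3). Choose $r>0$ so that on the closed $2r$-neighborhood of $\Gamma$, the nearest-point projection $\pi$ onto $M$ is smooth and

$$\hat{\mathcal R}\asymp\operatorname{dist}(\cdot,M)^2\asymp|\nabla\hat{\mathcal R}|^2 .$$

Let $\tau$ be the first $k$ with $\operatorname{dist}(\theta_k,\Gamma)>r$ or $|\xi_k|>|\theta_{\rm GF}-\theta_{\rm pre}|+1$. Steps taken before $\tau$ have size $o(1)$, so they stay in the $2r$-neighborhood.

Write $p_k=\pi(\theta_k)$, $\bar\xi_k=p_k-a_k$ and $L_k=\hat{\mathcal R}(\theta_k)$. At $p\in M$ we have $D\pi(p)=P(p)$, which annihilates every $\nabla f_i(p)$. Hence, for every mini-batch and $k<\tau$,

$$|\hat g_k|\le C\sqrt{L_k},\qquad |D\pi(\theta_k)\hat g_k|\le CL_k .$$

Taylor expansion of (2), together with $\nu\beta=\nu+O(\gamma)$, gives

$$p_{k+1}=p_k+\gamma\nu P(p_k)\bar\xi_k+\eta_k,\qquad \bar\xi_{k+1}=\bar\xi_k-\gamma\big(I-\nu P(p_k)\big)\bar\xi_k+\tilde\eta_k,\tag{6}$$

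where $|\eta_k|+|\tilde\eta_k|\le C(hL_k+\gamma\sqrt{L_k}+\gamma^2|\bar\xi_k|)$.

Let $\mathbb E_k$ denote expectation given the past. Smoothness, (6) and Young's inequality yield

$$\mathbb E_kL_{k+1}\le(1-ch)L_k+C\frac{\gamma^2}h|\bar\xi_k|^2,\qquad |\bar\xi_{k+1}|^2\le\big(1-\gamma(1-\nu)\big)|\bar\xi_k|^2+ChL_k .\tag{7}$$

So for a large constant $C_1$, the quantity $|\bar\xi_k|^2+C_1L_k$ contracts in conditional expectation by a factor $1-c\gamma$. Inserting this into the first inequality of (7), we obtain

$$\mathbb E\big[|\bar\xi_k|^2\mathbf 1_{k<\tau}\big]\le C(1-c\gamma)^k,\qquad \mathbb E\big[L_k\mathbf 1_{k<\tau}\big]\le C\delta^2(1-ch)^k+C(\gamma/h)^2(1-c\gamma)^k.\tag{8}$$

Summing over $k$ gives $\mathbb E\sum_{k<\tau}(|\eta_k|+|\tilde\eta_k|)\le C(\delta^2+\gamma/h)$. Optional stopping in (7) gives $\delta\,\mathbb P(\sup_{k\le\tau}L_k>\delta)\le C(\delta^2+\gamma/h)$. Thus, outside an event of probability $C\delta+o(1)$,

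$$\sum_{k<\tau}\big(|\eta_k|+|\tilde\eta_k|\big)\le\delta,\qquad \sup_{k\le\tau}L_k\le\delta .\tag{9}$$

**Step 3: the second phase.** Fix a small $\zeta>0$, and choose $S$ with $|\xi(S)|\le\zeta$ in (3). On the event (9), the recursion (6) is an Euler scheme for (3) with total perturbation at most $\delta$. For small $\delta$ and $\gamma$, Gronwall's inequality keeps it within $\zeta$ of the solution for $k\le\min(\tau,S/\gamma)$.

Moreover, $|\bar\xi_{k+1}|\le(1-\gamma(1-\nu))|\bar\xi_k|+|\tilde\eta_k|$. So the total variation of $p_k$ between steps $S/\gamma$ and $\tau$ is at most $C(\zeta+\delta)$. By these bounds and (9), neither exit condition can occur, and $\tau=\infty$.

It follows that $p_k$ converges to a point of $M$ within $C(\zeta+\delta)$ of $\theta_\nu$. By (8), $L_k\to0$ almost surely on $\{\tau=\infty\}$, so $\theta_k$ has the same limit. Since $\zeta$ and then $\delta$ can be taken arbitrarily small, the theorem follows. ∎

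### 8.2 Proof of Theorem 2 and Corollary 5.1

**Theorem 2.** In a fixed ball around $\theta_{\rm pre}$, the singular values of $J$ are bounded below and $P$ is smooth. The residual decays exponentially under gradient flow, so $|\theta_{\rm GF}-\theta_{\rm pre}|=O(\delta)$. The path of (3) then has length $O(\delta)$. It stays in the ball, and Assumption 1 holds.

Let $\Delta=\theta_{\rm GF}-\theta_{\rm SP}=O(\delta)$. Both points lie on $M$, so $P(\theta_{\rm GF})\Delta=\Delta+O(|\Delta|^2)$. Also $P(\theta_{\rm SP})(\theta_{\rm SP}-\theta_{\rm pre})=0$. Therefore $\xi_\parallel=P(\theta)\xi$ starts at $\xi_\parallel(0)=\Delta+O(\delta|\Delta|)$. It satisfies

$$\xi_\parallel'=-(1-\nu)\xi_\parallel+\nu\,DP(\theta)[\xi_\parallel]\,\xi=-(1-\nu)\xi_\parallel+O(\delta|\xi_\parallel|).$$

For small $\delta$ it decays at rate at least $(1-\nu)/2$. Integrating the equation gives $(1-\nu)\int_0^\infty\xi_\parallel\,ds=\Delta+O(\delta|\Delta|)$. Finally, $\theta_\nu-\theta_{\rm GF}=\nu\int_0^\infty\xi_\parallel\,ds$. ∎

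**Corollary 5.1.** Write $\Phi=\Phi(W_0)$, $\Phi\Phi^\top y=n\lambda_0y$ and $\mu=\delta y/(n\lambda_0)$. Let $Z$ be the gradient of $W\mapsto\langle\mu,\Phi(W)\Phi^\top\mu\rangle$ at $W_0$, so that $Z=O(\delta^2)$.

Along gradient flow, the residual $r=\delta y-\Phi(W)v$ is $O(\delta e^{-ct})$, and $v=O(\delta)$. Hence $W-W_0=O(\delta^2)$ and $JJ^\top=\Phi\Phi^\top+O(\delta^2)$. This gives

$$r/n=\lambda_0e^{-\lambda_0t}\mu+O(\delta^3e^{-ct}),\qquad v=(1-e^{-\lambda_0t})\Phi^\top\mu+O(\delta^3).$$

Integrating $\dot W=\nabla_W\langle r/n,\Phi(W)v\rangle$, with $r$ and $v$ held fixed inside the gradient, yields $W_{\rm GF}-W_0=Z/2+O(\delta^3)$.

For the nearest interpolant, $\theta_{\rm SP}-\theta_{\rm pre}=J(\theta_{\rm SP})^\top\tilde\mu$ with $\tilde\mu=O(\delta)$. So $W_{\rm SP}-W_0=O(\delta^2)$, and interpolation forces $\tilde\mu=\mu+O(\delta^3)$. Consequently $W_{\rm SP}-W_0=Z+O(\delta^3)$ and $|\theta_{\rm GF}-\theta_{\rm SP}|=O(\delta^2)$. Now apply Theorem 2. ∎

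### 8.3 A Normal Form for Model (4)

Assume $\operatorname{rank}\Psi=n$ and $y\neq0$. Put

$$G=\Psi\Psi^\top,\qquad b=|G^{-1/2}y|,\qquad u=G^{-1/2}y/b,\qquad K=G/d .$$

The rows of $W$ stay in the row space of $\Psi$, which has the orthonormal basis $\Psi^\top G^{-1/2}$. Change variables to

$$A=b^{-1/2}(\Phi^\top+W\Psi^\top)G^{-1/2}\in\mathbb R^{m\times n},$$

and replace $v$ by $v/\sqrt b$. This is an isometry followed by a dilation. Gradient flow (up to a change of time), system (3) and QHM become the corresponding dynamics for

$$\mathcal L(A,v)=\tfrac12(A^\top v-u)^\top K(A^\top v-u),$$

started at $(A_0,0)$ with $A_0=b^{-1/2}\Phi^\top G^{-1/2}$. The learning rate of QHM is multiplied by $bd/n$. In Sections 8.4 and 8.5, $\theta=(A,v)$ and $\alpha$ denote these rescaled quantities.

Let $F(\theta)=A^\top v$, and let $J(\theta)$ now denote its Jacobian, which is linear in $\theta$. Then

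$$J(\theta)^\top\mu=(v\mu^\top,A\mu),\qquad JJ^\top\succeq|v|^2I,\qquad\|J(\theta)\|\le|\theta|,\qquad|F(\theta)|\le|\theta|^2/2 .\tag{10}$$

The set $F=u$ has $v\ne0$, so it equals $M$, and $M$ is closed. On sets where $|\theta|$ and $1/|v|$ are bounded, $P$ and the pseudoinverse $J^+$ are Lipschitz with constants independent of $m$ and $n$.

Let $\varepsilon=(n/d)^{1/4}$ and $p_0=A_0u$. For a $\Lambda$-regular sample and small $\varepsilon$,

$$\|K-I\|=O(\varepsilon^2),\qquad b\asymp\varepsilon^2,\qquad|A_0|=O(\varepsilon),\qquad \sqrt b\,p_0=\frac{\Phi^\top G^{-1}y}b=\frac{\varepsilon^2}{\sigma_y}\big(\hat v+O(\varepsilon^2)\big).\tag{11}$$

The implied constants depend only on $\Lambda$.

### 8.4 Proof of Theorem 3

By (11) and $|\hat v|\ge1/\Lambda$, we have $|p_0|\asymp\varepsilon$. Define

$$w=p_0/|p_0|,\qquad\theta_\flat=(wu^\top,w)\in M,\qquad T_\flat=(-wu^\top,w)/\sqrt2 .$$

Then $T_\flat$ is a unit tangent vector at $\theta_\flat$, and

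$$J(\theta_\flat)^\top u=\theta_\flat,\qquad J(T_\flat)^\top u=-T_\flat .\tag{12}$$

We need two lemmas. The first locates the end of gradient flow. The second shows that a nearly geodesic curve leaving $\theta_\flat$ keeps its direction, however long it is.

**Lemma 1.** *Gradient flow converges to a point $\theta_{\rm GF}=\theta_\flat+O(\varepsilon)$ of $M$, and*

$$P(\theta_{\rm GF})(\theta_{\rm GF}-\theta_{\rm pre})=\frac{|p_0|}{\sqrt2}\,T_\flat+O\big(\varepsilon^2\log(1/\varepsilon)\big).$$

*Proof.* With $r=K(u-A^\top v)$, the flow is $\dot A=vr^\top$, $\dot v=Ar$. It conserves $AA^\top-vv^\top=A_0A_0^\top$. Since $\mathcal L$ decreases, $|A^\top v|\le3$. The identity

$$|A^\top v|^2=|v|^4+|A_0^\top v|^2\tag{13}$$

then bounds $v$, and hence $A$.

We work up to time $t_1=C_1\log(1/\varepsilon)$, where $C_1$ is a large constant. Put

$$\Pi=I-uu^\top,\qquad D=A\Pi,\qquad p=Au+v,\qquad q=Au-v .$$

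We have $\Pi r=-D^\top v+O(\varepsilon^2)$, so $\dot D=-vv^\top D+O(\varepsilon^2)$. Thus $|D|=O(\varepsilon)$ on $[0,t_1]$. The conservation law reads

$$\tfrac12(pq^\top+qp^\top)=A_0A_0^\top-DD^\top,$$

which gives $|p||q|=O(\varepsilon^2)$. Furthermore,

$$\dot p=(u^\top r)\,p+D\,\Pi r,\qquad u^\top r=1-\tfrac14(|p|^2-|q|^2)+O(\varepsilon^2).$$

While $|p|\ge|p_0|/2$, we have $|q|=O(\varepsilon)$ and $|v|=O(|p|)$. Therefore

$$\dot p=\big(1-|p|^2/4\big)p+O(\varepsilon^2|p|).$$

So $|p|$ increases from $|p_0|$ to $1.9$ in time $O(\log(1/\varepsilon))$ and stays at least $1.9$ until $t_1$. Throughout, $p/|p|=w+O(\varepsilon^2t_1)$.

Once $|p|\ge1.9$, we have $|v|\ge0.9$ and $\dot{\mathcal L}\le-|v|^2|r|^2\le-\mathcal L$. Choose $C_1$ so that $\mathcal L(t_1)\le\varepsilon^4$. After $t_1$, identity (13) keeps $|v|\ge0.9$. The flow therefore converges to a point of $M$, moving a further distance $O(\varepsilon^2)$.

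At the limit, $|p|^2-|q|^2=4$ and $q=O(\varepsilon^2)$. Hence both $Au$ and $v$ equal $w+O(\varepsilon^2t_1)$.

It remains to locate $D$. On $[0,t_1]$, both $(I-ww^\top)v$ and $\Pi r$ are $O(\varepsilon)$, so $(I-ww^\top)\dot D=O(\varepsilon^2)$. At the limit, $D^\top v=0$ gives $D^\top w=O(\varepsilon^3t_1)$. Since $(I-ww^\top)A_0u=0$, we conclude that

$$\theta_{\rm GF}-\theta_{\rm pre}=\theta_\flat-(ww^\top A_0,0)+O(\varepsilon^2t_1).$$

The first term equals $J(\theta_{\rm GF})^\top u+O(\varepsilon^2t_1)$, so its tangential part is $O(\varepsilon^2t_1)$. The second term is $O(\varepsilon)$, so we may project it with $P(\theta_\flat)$ at a cost $O(\varepsilon^2)$. Write $A_0^\top w=|p_0|u+z$ with $z\perp u$. Then

$$(ww^\top A_0,0)=|p_0|\big(\theta_\flat/2-T_\flat/\sqrt2\big)+J(\theta_\flat)^\top z .$$

Only the $T_\flat$ term is tangential at $\theta_\flat$, which proves the claim. □

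Consider a curve on $M$ with arc length $\ell$ and unit tangent $T$. Differentiating $J(\theta)T=0$ gives

$$\frac{dT}{d\ell}=-2J(\theta)^+F(T)+k_g,\qquad k_g:=P(\theta)\frac{dT}{d\ell}.\tag{14}$$

**Lemma 2.** *For every $\zeta>0$ there is $\delta>0$, independent of $m$ and $n$, with the following property. Suppose a smooth curve on $M$ satisfies $|\theta(0)-\theta_\flat|\le\delta$, $|T(0)-T_\flat|\le\delta$ and $\int|k_g|\,d\ell\le\delta$. Then along the whole curve,*

$$|v(\ell)|\ge(1+\ell)/4,\qquad|v(\ell)-\ell w|\le3+\zeta\ell .$$

*Proof.* Consider the hyperbola $(\rho^{-1}wu^\top,\rho w)$ with $\rho\ge1$. Its acceleration is parallel to $J^\top u$, so it solves (14) with $k_g=0$. It starts at $\theta_\flat$ with tangent $T_\flat$.

Since $d\rho/d\ell=(1+\rho^{-4})^{-1/2}$, it has $\rho\ge1+\ell/\sqrt2$ and lies within distance $2$ of $(0,\ell w)$. Its tangent is $(0,w)+O((1+\ell)^{-2})$.

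Fix a large $\ell_0$. For $\delta\le1/\ell_0$ small enough, Gronwall's inequality applied to (14) keeps our curve and its tangent within $\ell_0^{-2}$ of those of the hyperbola on $[0,\ell_0]$. This proves both claims on that interval.

For $\ell\ge\ell_0$, set $\chi=|\theta-\ell T|/\ell$, so that $\chi(\ell_0)\le C/\ell_0$. Because $F$ is quadratic and $J(\theta)T=0$,

$$F(\theta-\ell T)=u+\ell^2F(T),\qquad\text{so}\qquad|F(T)|\le\chi^2/2+\ell^{-2}.$$

As long as $|v|\ge\ell/2$ and $\chi\le1/4$, equations (10) and (14) give

$$\Big|\frac{dT}{d\ell}\Big|\le|k_g|+\frac{\chi}{2\ell}+\frac4{\ell^3},\qquad \frac{d\chi}{d\ell}\le-\frac\chi\ell+\Big|\frac{dT}{d\ell}\Big|\le-\frac\chi{2\ell}+|k_g|+\frac4{\ell^3}.$$

Integrating the second inequality shows that $\chi$ and $\int_{\ell_0}\chi/\ell\,d\ell$ are at most $C/\ell_0$. By the first inequality, $T$ then stays within $C/\ell_0$ of $(0,w)$. Hence $|v-\ell w|\le3+C\ell/\ell_0$. For large $\ell_0$ the two provisional conditions never fail, and $C/\ell_0\le\zeta$. □

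**Proof of Theorem 3.** Assumption 1 follows from Lemma 1 because $M$ is closed. The case $\nu=0$ also follows from Lemma 1, so let $\nu>0$. All estimates below are uniform in $\nu$.

Split $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel=P\xi$ and $\xi_\perp=J(\theta)^\top\mu$. By (10), $|\mu|\le|\xi_\perp|/|v|$. System (3) gives

$$\theta'=\nu\xi_\parallel,\qquad \xi_\parallel'+\xi_\perp'=-(1-\nu)\xi_\parallel-\xi_\perp .$$

Project this identity onto the tangent space, differentiate $J(\theta)\xi_\parallel=0$, and take the inner product of the identity with $\xi_\perp$. These three operations give, in order,

$$P\xi_\parallel'=-(1-\nu)\xi_\parallel-\nu PJ(\xi_\parallel)^\top\mu,\qquad |(I-P)\xi_\parallel'|\le\frac{\nu|\xi_\parallel|^2}{|v|},\qquad |\xi_\perp|'\le-|\xi_\perp|+\frac{\nu|\xi_\parallel|^2}{|v|}.\tag{15}$$

In particular, $\xi_\parallel$ never vanishes.

Fix $\zeta\in(0,1)$, and take $\delta\le\zeta$ from Lemma 2. We will choose $S$ large in terms of $\delta$, and then $\varepsilon$ small.

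*The interval $[0,S]$.* By Lemma 1, $\xi(0)=\theta_\flat+O(\varepsilon)$ and $\xi_\parallel(0)=O(\varepsilon)$. While $|v|\ge1/2$, (15) gives $|\xi_\parallel'|\le C|\xi_\parallel|$. So throughout $[0,S]$,

$$\xi_\parallel=O_S(\varepsilon),\qquad\theta=\theta_\flat+O_S(\varepsilon),\qquad\xi=e^{-s}\theta_\flat+O_S(\varepsilon).$$

By (12), $\mu=e^{-s}u+O_S(\varepsilon)$. Thus

$$\xi_\parallel'=-(1-\nu)\xi_\parallel-\nu e^{-s}P(\theta_\flat)J(\xi_\parallel)^\top u+O_S(\varepsilon^2).$$

By (12), $T_\flat$ is an eigenvector of the linear part, with eigenvalue $-(1-\nu)+\nu e^{-s}$. Lemma 1 now yields

$$\xi_\parallel(S)=\exp\big(-(1-\nu)S+\nu(1-e^{-S})\big)\frac{|p_0|}{\sqrt2}\,T_\flat+O_S\big(\varepsilon^2\log(1/\varepsilon)\big).\tag{16}$$

Also $|\xi_\perp(S)|\le2e^{-S}$ for small $\varepsilon$.

*The interval $[S,\infty)$.* Measure arc length $\ell$ from time $S$, so that $\ell'=\nu|\xi_\parallel|$ and $T=\xi_\parallel/|\xi_\parallel|$. Define

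$$\mathcal I(s)=\int_S^s\frac{|\xi_\perp|}{|v|}\,d\tilde s .$$

The first identity in (15) implies

$$\int|k_g|\,d\ell\le\mathcal I(s),\qquad \Big|\log\frac{|\xi_\parallel(s)|}{|\xi_\parallel(S)|}+(1-\nu)(s-S)\Big|\le\mathcal I(s).\tag{17}$$

While $\mathcal I\le\delta$, Lemma 2 applies and gives $|v|\ge(1+\ell)/4$. The last inequality in (15) then gives

$$\Big(\frac{|\xi_\perp|}{1+\ell}\Big)'\le-\frac{|\xi_\perp|}{1+\ell}+\frac{4|\xi_\parallel|\,\ell'}{(1+\ell)^2}.$$

Integrating, we find

$$\mathcal I\le4|\xi_\perp(S)|+16\sup|\xi_\parallel|\le8e^{-S}+O_S(\varepsilon).$$

This is less than $\delta/2$ for large $S$ and small $\varepsilon$. Hence $\mathcal I\le\delta$ for all time.

By (17), the total length is $\ell_\infty=(1+O(\delta))\,\nu|\xi_\parallel(S)|/(1-\nu)$. Observe that

$$\nu\exp\big(-(1-\nu)S+\nu(1-e^{-S})\big)=e\,\big(1+O(e^{-S})+O(S(1-\nu))\big).$$

Combining this with (16),

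$$\ell_\infty=(1+O(\zeta))\,\frac{e\,|p_0|}{\sqrt2\,(1-\nu)}+O_S(\varepsilon).$$

By Lemma 2, the rescaled head ends within $3+\zeta\ell_\infty$ of $\ell_\infty w$. Multiply by $\sqrt b$ and use (11). The original head is $\lambda_\nu\hat v+O(\zeta\lambda_\nu+\varepsilon)$. Since $\zeta$ was arbitrary, the theorem follows. ∎

### 8.5 Proof of Theorem 4

For small $n/d$, we have $0.9I\preceq K\preceq1.1I$ and $|A_0|\le1$. Constants in this proof are absolute until the last step. Put

$$R=\frac1{1-\nu\beta},\qquad g_k=\nabla\mathcal L(\theta_k),\qquad \mathcal L_0=\mathcal L(\theta_0),$$

so that $\alpha=Rh$. The case $\nu=0$ has the same iterates and the same $R$ as $(\beta,\nu)=(0,1)$, so assume $\nu>0$.

We first prove that

$$\alpha\le c/R^2\quad\Longrightarrow\quad\sup_k|\theta_k|^2\le C_0R^2 .\tag{18}$$

**Step 1: energy.** Let $\kappa=\gamma\nu/h$, so that $\kappa h\le1$. Define

$$E_k=\mathcal L(\theta_k)+\tfrac\kappa2|\xi_k|^2 .$$

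Suppose the Hessian has norm at most $L$ on the segment $[\theta_k,\theta_{k+1}]$, and $L\alpha\le1/4$. Expand $E_{k+1}$ using (2) and $\xi_{k+1}=\beta\xi_k-hg_k$. The cross terms in $\langle g_k,\xi_k\rangle$ cancel, leaving

$$E_{k+1}-E_k\le-\tfrac h2|g_k|^2-\tfrac\kappa2(1-\beta^2)|\xi_k|^2+L\big(h^2|g_k|^2+\gamma^2\nu^2|\xi_k|^2\big).$$

Since $L\gamma^2\nu^2\le\kappa(1-\beta)L\alpha$,

$$E_{k+1}\le E_k-\tfrac h4|g_k|^2-\tfrac{\kappa(1-\beta)}4|\xi_k|^2 .\tag{19}$$

We prove (18) by induction, together with (19). Suppose $|\theta_k|^2\le C_0R^2$ and $E_k\le\mathcal L_0$. Then $|g_k|\le2|\theta_k|$ and $\kappa h|\xi_k|\le\sqrt{2h\mathcal L_0}$. So the next step has length at most $1$ when $c$ is small.

The Hessian of $\mathcal L$ has norm at most $C(1+|\theta|^2)$. Therefore (19) holds at step $k$ if $c$ is small in terms of $C_0$. It remains to show that (19), for all steps up to a given time, implies the bound in (18) at that time with an absolute constant $C_0$.

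**Step 2: imbalance.** For a symmetric matrix $Y$ with $\|Y\|\le1$, consider the quadratic form

$$Q(\theta)=\operatorname{tr}\big(Y(AA^\top-vv^\top)\big).$$

Its bilinear form satisfies $|Q(\theta,\tilde\theta)|\le|\theta||\tilde\theta|$ and $Q(\theta_k,g_k)=0$. Let $N(\theta)=\sup_YQ(\theta)$, the nuclear norm of $AA^\top-vv^\top$.

On the set $\mathcal L\le\mathcal L_0$ we have $|A^\top v|\le3$. Hence $|v|^4\le9+N|v|^2$, and

$$|\theta|^2\le2|v|^2+N(\theta)\le6+3N(\theta).\tag{20}$$

The sequence $z_k=\theta_k+\nu\beta R\,\xi_k$ satisfies $z_{k+1}=z_k-\alpha g_k$. Using $Q(\theta_k,g_k)=0$ and $\xi_{k+1}=\beta\xi_k-hg_k$, we get the exact identity

$$Q(z_{k+1})-Q(z_k)=\nu R^2\big[Q(\xi_{k+1})-\beta^2Q(\xi_k)\big]+(1-\nu)\alpha^2Q(g_k).$$

Sum it from step $j$ and use (19) and $h\le1/\kappa$. For $k\ge j$ this gives

$$N(z_k)\le|z_j|^2+16R^2E_j/\kappa .$$

For $i\ge j$ we also have $|z_i-\theta_i|^2\le2R^2E_j/\kappa$. Combining these bounds with (20),

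$$|\theta_k|^2\le C\big(1+|\theta_j|^2+R^2E_j/\kappa\big)\qquad(k\ge j).\tag{21}$$

If $\kappa$ is at least an absolute constant $\kappa_0$, taking $j=0$ proves the required bound.

**Step 3: small $\kappa$.** We show that $|\theta_k|\le5$ up to and including the first step $j$ with $E_j\le100\kappa$, and for all steps if there is no such $j$. Then (21) applied at $j$ completes the proof of (18).

On the set $\{|\theta|\le5,\ \mathcal L\le\mathcal L_0\}$,

$$|\nabla\mathcal L|^2\ge c\min(\mathcal L,\ \mathcal L_0-\mathcal L).\tag{22}$$

To see this, write $\nabla\mathcal L=-(vr^\top,Ar)$ with $r=K(u-F)$.

- If $\mathcal L\ge\mathcal L_0/2$, then $|r|\ge c$, so $|v|\le C|\nabla\mathcal L|$. Hence $\mathcal L_0-\mathcal L=\langle Ar,v\rangle+\frac12F^\top KF\le C|\nabla\mathcal L|^2$.
- If $\mathcal L<\mathcal L_0/2$, then $|F|\ge c$, so $|v|\ge c$. Hence $|\nabla\mathcal L|^2\ge|v|^2|r|^2\ge c\mathcal L$.

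Suppose $|\theta_i|\le5$ and $E_i>100\kappa$ for all $i\le k$. The anchor $a_i$ is a convex combination of past iterates, so $|\xi_i|\le10$ and $E_i\le2\mathcal L(\theta_i)$. Put $H_i=\sum_{l<i}h|g_l|^2/4$. By (19),

$$H_i+\tfrac\kappa2|\xi_i|^2\le\mathcal L_0-\mathcal L(\theta_i).$$

We apply (22) in its two cases.

- If $\mathcal L(\theta_i)\ge\mathcal L_0/2$, then $H_{i+1}\le C|g_i|^2$. So $\sqrt{H_{i+1}}-\sqrt{H_i}\ge ch|g_i|$.
- Otherwise $E_i\le C|g_i|^2$. So $\sqrt{E_i}-\sqrt{E_{i+1}}\ge ch|g_i|$.

Both sequences are monotone and bounded, so $\sum_{i\le k}h|g_i|\le C$. In both cases we also have $\kappa|\xi_i|^2\le C|g_i|^2$. Therefore $\sum_{i\le k}\kappa h|\xi_i|\le C\sqrt\kappa$.

By (2) and $Q(\theta_i,g_i)=0$,

$$N(\theta_{k+1})\le1+\sum_{i\le k}\big(10\kappa h|\xi_i|+2h^2|g_i|^2+2\kappa^2h^2|\xi_i|^2\big)\le1+8h\mathcal L_0+C\sqrt\kappa .$$

This is at most $6$ when $\kappa<\kappa_0$ and $\kappa_0$ is small. Then (20) gives $|\theta_{k+1}|\le5$, which completes the induction and proves (18).

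**Step 4: large learning rates.** Suppose $\alpha>c/R^2$, so that $h>c/R^3$. At a zero-loss point, the Hessian $J^\top KJ$ has an eigenvalue $\lambda\ge0.9|v|^2$. The linearization of QHM in that direction has characteristic polynomial

$$z^2-(1+\beta-h\lambda)z+\beta\big(1-\alpha\lambda(1-\nu)\big).$$

Linear stability requires its value at $z=-1$ to be nonnegative, which forces $h\lambda\le4$. Hence $|v|^2\le CR^3$.

Finally, undo the rescaling. It multiplies $|v|^2$ by $b\asymp\sqrt{n/d}$, and the learning rate by $n/(bd)\asymp\sqrt{n/d}$. Both statements of the theorem follow. ∎

### 8.6 Proof of Corollaries 4.1 and 5.2

**Corollary 4.1.** For a standard Gaussian $n\times d$ matrix with $n\le d$, we have $\|\Psi\Psi^\top/d-I\|\le C\sqrt{n/d}$ with probability at least $0.99$ [22, Theorem 4.6.1]. Also $\mathbb E|\Phi|^2=nm$, and $n\sigma_y^2$ has the $\chi^2_n$ distribution. With $v^*=B_0w^*$, Gaussian fourth moments give

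$$\mathbb E|\hat v-v^*|^2=(m+|v^*|^2)/n .$$

So with probability at least $0.95$, the sample is $\Lambda$-regular for some $\Lambda\ge5$ depending only on $m$, and $|\hat v-v^*|^2\le100(m+1)/n$.

Every zero-loss point under consideration has $W^\top v=\Psi^+(y-\Phi v)$. This vector has norm $O(\sqrt{n/d}\,(1+|v|))$. Hence

$$\mathcal E(\theta)=|v-v^*|^2+O\big(\sqrt{n/d}\,(1+|v|)^2\big).$$

In part 1, we have $|\hat v|\ge1/5$, and (5) gives $\lambda_\nu=1$. Apply Theorem 3.

In part 2, Theorem 4 gives $|v_\infty|^2\le C\sqrt{c_m}$, where $C$ depends only on $m$. Since $|v^*|^2\ge1/2$, we get $\mathcal E\ge1/4$ for small $c_m$. ∎

**Corollary 5.2.** By symmetry, assume $v^*>0$. In the normal form of Section 8.3, $A_0=\rho_0u^\top$ with $\rho_0=\sqrt b/v^*$. The manifold $M$ is the hyperbola $\{(\rho u^\top,1/\rho)\}$. The desired point $W=0$, $v=v^*$ corresponds to $\rho=\rho_0$.

Under gradient flow, $v$ initially increases and $\mathcal L$ drops strictly below its initial value. Together with the conservation law $|A|^2-v^2=\rho_0^2$, this keeps $v$ bounded, and bounded away from $0$, after any positive time. So the flow converges to the point with $\rho>0$ and $\rho^2-\rho^{-2}=\rho_0^2$. In particular $\rho>\rho_0$, so this is not the desired point.

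System (3) stays in the plane of the hyperbola. Let $\xi_1$ be the component of $\xi$ along the unit tangent that increases $v$. Let $\xi_2$ be its component along the principal normal, and let $\varkappa$ be the curvature. Then

$$\xi_1'=-(1-\nu)\xi_1+\nu\varkappa\xi_2\xi_1,\qquad\xi_2'=-\xi_2-\nu\varkappa\xi_1^2,\qquad \xi_1(0)=\frac{\rho_0(\rho-\rho_0)}{\sqrt{\rho^2+\rho^{-2}}}>0 .$$

Thus $\xi_1$ stays positive. We have $\varkappa\le1$, and the total curvature of the branch is $\pi/2$. Since $|\xi|$ decreases,

$$\int_0^\infty|\xi_2|\,ds\le(1+\pi/2)|\xi(0)|\le3|\xi(0)| .$$

The distance traveled along the hyperbola is therefore

$$\ell(\nu)=\frac{\nu}{1-\nu}\,\xi_1(0)\,e^{\vartheta},\qquad|\vartheta|\le3|\xi(0)| .$$

This distance is continuous in $\nu\in[0,1)$, by continuous dependence on finite time intervals and the exponential decay of $\xi$. It equals $0$ at $\nu=0$ and tends to infinity as $\nu\to1$. So at some $\nu^*\in(0,1)$ it equals the distance to the desired point,

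$$\ell^*=\int_{\rho_0}^{\rho}\sqrt{1+x^{-4}}\,dx .$$

As $v^*\to0$, we have $\rho_0^2=|G^{-1/2}\Phi|/v^*\to\infty$. Then $|\xi(0)|\to0$, and both $\xi_1(0)$ and $\ell^*$ equal $(1+o(1))(\rho-\rho_0)$. Hence $\nu^*/(1-\nu^*)\to1$. ∎
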